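\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\ub}[3]{\mathrm{ub}(#1,\,#2)_{#3}}
\newcommand{\ubpf}[3]{\mathrm{ub}_\#(#1,\,#2)_{#3}}
\newcommand*\dif{\mathop{}\!\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title[The critical exponent of a measure-based SOS-hierarchy]{Between Stieltjes and Hamburger: the critical exponent of a sum-of-squares hierarchy on unbounded star-shaped sets}
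\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{polynomial optimization; sums of squares; moment problem; asymptotic cone; plurisubharmonic function}
\subjclass{90C23, 44A60, 32U05, 41A10}

\begin{document}

\begin{abstract}
Let $\X\subseteq\R^n$ be closed and unbounded, and equip it with the weight $\exp(-\sum_i|x_i|^\alpha)$. For $\X=\R^n$, results of Lasserre and of Slot and Wiedmer show that Lasserre's measure-based upper bounds converge for every polynomial exactly when $\alpha\geq1$. We find the threshold for every $\X$ that is star-shaped with respect to a ball. It is a number $\rho\in[1/2,1]$ that depends only on the asymptotic cone of $\X$. If $\alpha<\rho$, convergence fails for a quadratic. If $\alpha>\rho$, the error at level $r$ is at most $r^{-2(1-\rho/\alpha)+o(1)}$ for every polynomial that attains its minimum, and this exponent is optimal. We prove that $\rho<1$ if and only if the asymptotic cone contains no line, even when its convex hull is the whole space. Moreover, $\rho$ takes \emph{every} value in $[1/2,1]$, already on unions of three polyhedra in the plane. For an arbitrary closed cone, the same number is the sharp tail exponent for determinacy of the moment problem. The classical exponents $1/2$ (Stieltjes) and $1$ (Hamburger) are thus the ends of a continuum.
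\end{abstract}

\maketitle

\section{Introduction}
Let $f\in\R[x]$ be a polynomial in $n$ variables and let $\X\subseteq\R^n$ be closed. We are interested in approximating
\[
\fmin:=\inf_{x\in\X}f(x).
\]
Fix a Borel measure $\mu$ with support $\X$ and finite moments. The upper bounds of Lasserre~\cite{Las11} are
\begin{equation}\label{EQ:ub}
\ub{f}{\mu}{r}:=\min_{\sigma\in\Sigma[x]_{2r}}\left\{\int_\X f\sigma\dif\mu:\int_\X\sigma\dif\mu=1\right\},
\end{equation}
where $\Sigma[x]_{2r}$ consists of the sums of squares of degree at most $2r$. Each of them is the value of a semidefinite program built from the moments of $\mu$. On compact sets they always converge to $\fmin$, and their error has been analyzed in detail; see the survey~\cite{LS}. On unbounded sets, convergence depends on the tails of $\mu$.

\subsection*{The unconstrained setting}
For $\alpha>0$, let $\Gamma_\alpha$ be the probability measure on $\R^n$ whose density is proportional to $\exp(-\sum_i|x_i|^\alpha)$.

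\begin{theorem}[\cite{Las11,SW}]\label{THM:known}
Let $\X=\R^n$. If $\alpha\geq1$, then $\ub{f}{\Gamma_\alpha}{r}\to\fmin$ for all $f\in\R[x]$. If $\alpha<1$, this fails for $f(x)=x_1^2$.
\end{theorem}

The negative half is due to Slot and Wiedmer~\cite{SW}. They also study the cheaper \emph{push-forward bounds} $\ubpf{f}{\mu}{r}$ of~\cite{Las20}, in which $\sigma=s\circ f$ for a univariate sum of squares $s$ of degree at most $2r$, and show that these can fail for every $\alpha$. Rates in the Gaussian case were asked for in~\cite{KMS} and have been obtained recently; see the next theorem, and also~\cite[Section~18]{Zhao}.

\begin{theorem}[\cite{GKK}]\label{THM:GKK}
If $f$ attains its minimum on $\R^n$, then $\ub{f}{\Gamma_2}{r}-\fmin=O(1/r)$. This rate is attained for $f(x)=x^2$.
\end{theorem}

\subsection*{Constraints and the moment problem}
One expects constraints to allow for heavier tails, because this is what happens in the moment problem. A measure on $\R^n$ that integrates $e^{\kappa|x|}$ for some $\kappa>0$ is determined by its moments (the Hamburger case). Among measures on an orthant, it suffices to integrate $e^{\kappa|x|^{1/2}}$ (the Stieltjes case). We refer to~\cite{deJeu,Nus,PSchm}. These criteria come down to conditions on one-dimensional marginals, which is why the two univariate exponents reappear. They give no improvement over the exponent $1$ on a nonconvex cone on which every nonzero linear form is unbounded in both directions.

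\subsection{Our contributions}
We determine how the threshold in Theorem~\ref{THM:known}, and the rate above it, depend on a star-shaped feasible set. By a \emph{cone} we mean a closed set $K\subseteq\R^n$ that is a nonempty union of rays from the origin. Cones need not be convex. The \emph{asymptotic cone} $\X_\infty$ of an unbounded set $\X$ consists of all limits of sequences $t_kx_k$ with $x_k\in\X$ and $t_k\downarrow0$.

\begin{definition}\label{DEF:rho}
Let $\E_\beta$ be the algebra of entire functions $F$ on $\CC^n$ that satisfy $|F(z)|\leq C\exp(C|z|^\beta)$ for some $C$. The \emph{critical exponent} of a cone $K$ is
\[
\rho(K):=\inf\big\{\beta>0:\exists F\in\E_\beta,\ F(0)=1,\ F(x)\to0\text{ as }|x|\to\infty\text{ in }K\big\}.
\]
\end{definition}

First, we show convergence above the critical exponent, on any closed set.

\begin{theorem}\label{THM:upper}
Let $\X$ be closed and unbounded, and let $\alpha>\rho:=\rho(\X_\infty)$. Let $\mu$ have support $\X$, with $\int e^{\kappa|x|^\alpha}\dif\mu<\infty$ for some $\kappa>0$. Then $\ub{f}{\mu}{r}\to\fmin$ for every $f\in\R[x]$.

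Suppose also that $f$ has a minimizer $a\in\X$, and that there are $c,N>0$ with $\mu(\{|x-a|\leq\delta\})\geq c\delta^N$ for all $\delta\in(0,1]$. Then
\[
\ub{f}{\mu}{r}-\fmin\leq r^{-2(1-\rho/\alpha)+o(1)}.
\]
\end{theorem}

Second, we show that the threshold and the rate are sharp. We call $\X$ \emph{star-shaped with respect to a ball} $B$ (of positive radius) if it contains every segment from a point of $B$ to a point of $\X$. Examples are convex sets with nonempty interior, and the sets $K+B$ for any cone $K$. For such $\X$, the measure $\Gamma_\alpha|_\X$ satisfies the assumptions on $\mu$ in Theorem~\ref{THM:upper} at every point $a\in\X$, with $N=n$.

\begin{theorem}\label{THM:lower}
Let $\X$ be closed, unbounded and star-shaped with respect to a ball with center $a$. Put $\rho=\rho(\X_\infty)$, $\mu=\Gamma_\alpha|_\X$ and $f(x)=|x-a|^2$, so that $\fmin=0$. If $0<\alpha<\rho$, then $\lim_{r\to\infty}\ub{f}{\mu}{r}>0$. If $\alpha\geq\rho$, then
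\[
\ub{f}{\mu}{r}\geq r^{-2(1-\rho/\alpha)-o(1)}.
\]
\end{theorem}

Third, we relate the exponent to the geometry of the cone.

\begin{theorem}\label{THM:lines}
Every cone $K$ satisfies $1/2\leq\rho(K)\leq1$. If some linear form is positive on $K\setminus\{0\}$, then $\rho(K)=1/2$. Furthermore,
\[
\rho(K)<1\quad\Longleftrightarrow\quad K\text{ contains no line through the origin.}
\]
\end{theorem}

In particular, a convex cone has exponent $1/2$ or $1$. Nonconvex cones behave differently. For $0\leq\theta\leq\pi/6$, consider the union of three planar sectors
\[
Y_\theta:=\big\{(s\cos\phi,\,s\sin\phi):s\geq0,\ \operatorname{dist}(\phi,\tfrac{2\pi}{3}\mathbb Z)\leq\theta\big\}.
\]
Its convex hull is $\R^2$, and it contains a line only when $\theta=\pi/6$.

\begin{theorem}[Every exponent occurs]\label{THM:continuum}
The function $\theta\mapsto\rho(Y_\theta)$ is continuous and nondecreasing, and it maps $[0,\pi/6]$ onto $[1/2,1]$.
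\end{theorem}

Theorems~\ref{THM:upper} and~\ref{THM:lower} apply to $\X_\theta:=Y_\theta+[-1,1]^2$, which is a union of three polyhedra. So every number in $[1/2,1]$ is the convergence threshold of one of these sets. With the Gaussian weight, their worst-case rates are $r^{-\tau+o(1)}$, where $\tau$ ranges over all of $[1,3/2]$, irrational values included.

The same exponent governs the moment problem. Here no assumption on the cone is needed.

\begin{theorem}\label{THM:moments}
Let $K$ be a cone. If $\alpha>\rho(K)$, then a probability measure on $K$ that integrates $e^{\kappa|x|^\alpha}$ for some $\kappa>0$ is the only measure on $K$ with its moments. If $0<\alpha<\rho(K)$, then there are two distinct probability measures on $K$ that integrate $e^{|x|^\alpha}$ and have the same moments.
\end{theorem}

Finally, in the new range $\rho<\alpha<1$ the separation between the two hierarchies found in~\cite{SW} takes an extreme form. For $0<\theta<\pi/6$, the standard bounds on $\X_\theta$ then converge at a polynomial rate for every polynomial that attains its minimum. The push-forward bounds converge for none of them, apart from constants (Appendix~\ref{SEC:pf}).

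\subsection{High-level approach and related work}
A good density in~\eqref{EQ:ub} has a sharp peak at a minimizer. We show that the cost of building a peak is governed by homogeneous plurisubharmonic functions that are negative on $\X_\infty$, which we call \emph{barriers}. Homogeneous plurisubharmonic functions are familiar as growth indicators of entire functions~\cite{Kis}. On subsets of the real line, the link between weighted approximation and Phragm\'en--Lindel\"of theory is classical; see~\cite{BS}.

\step{From barriers to peaks, and back.}
A barrier yields many entire functions of small order that are bounded on $\X$. They play the role that bounded polynomials play in the determinacy criterion of Putinar and Scheiderer~\cite{PSche}. We use them to damp a Chebyshev needle~\cite{KS} composed with $f$; on compact sets such needles were used by Slot and Laurent~\cite{SL}. For the converse, the univariate Markov-type inequality behind~\cite{SW} is not available. Instead, we take a single density that is too sharply peaked, form a plurisubharmonic function from it, and average over all dilations. The result is a barrier of impossibly small order.

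\step{Computing the exponent.}
For Theorem~\ref{THM:lines}, we perturb a linear relation $\sum_j\ell_j=0$ to $\sum_j\Re\ell_j^{1-\epsilon}$. The first-order term is $-\epsilon\sum_j\ell_j\log|\ell_j|$, and it can be made negative on any cone without lines. The main difficulty in Theorem~\ref{THM:continuum} is that a limit of barriers need not be strictly negative on the limiting cone. We recover strict negativity by a division argument and an $L^2$-estimate.

\subsection{Notations}
We write $|z|$ for the Euclidean norm, $z\cdot w=\sum_iz_iw_i$ for the bilinear product, $B_R$ for the closed ball of radius $R$ around $0$ in $\R^n$, and $\Omega_K$ for the set of unit vectors in $K$. Lebesgue measure is $\lambda$, and \emph{psh} stands for plurisubharmonic. An entire function is \emph{real} if it is real on $\R^n$. Each $F\in\E_\beta$ equals $F'+iF''$ with $F',F''\in\E_\beta$ real. The letters $C,c$ denote positive constants that may change from line to line.

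\section{Barriers determine the critical exponent}\label{SEC:barriers}
Besides basic facts on psh functions~\cite{Hor}, we use two existence theorems. The first is Ohsawa's extension theorem, applied to a single point of $\CC^n$.

\begin{lemma}[\cite{Ohs}]\label{LEM:ohsawa}
Let $\varphi$ be psh on $\CC^n$ with $\varphi(z_0)>-\infty$. There is an entire $F$ with $F(z_0)=e^{\varphi(z_0)}$ and
$\int|F|^2e^{-2\varphi}(1+|z-z_0|^2)^{-n-1}\dif\lambda\leq C_n$, where $C_n$ depends only on~$n$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4.2.6]{Hor}}]\label{LEM:hormander}
Let $\varphi$ be psh on $\CC^n$, let $\delta>0$, and let $\eta$ be a smooth, compactly supported $(0,1)$-form with $\bar\partial\eta=0$ and $\int|\eta|^2e^{-\varphi}\dif\lambda<\infty$. Then $\bar\partial g=\eta$ has a solution with $\int|g|^2e^{-\varphi}(1+|z|^2)^{-\delta}\dif\lambda<\infty$.
\end{lemma}

We also use the two-constants theorem. If $M\geq0$ and $v\leq M$ is subharmonic on the unit disc, then
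\begin{equation}\label{EQ:twoconst}
\begin{aligned}
v\leq0\text{ on }(-1,1)&\quad\Longrightarrow\quad v(\zeta)\leq2M|\zeta|,\\
v\leq0\text{ on }[0,1)&\quad\Longrightarrow\quad v(\zeta)\leq2M|\zeta|^{1/2}.
\end{aligned}
\end{equation}
The first line follows by comparison with $\frac{2M}{\pi}|\arg\frac{1+\zeta}{1-\zeta}|$ on each half-disc. The second is the first applied to $v(\zeta^2)$.

\begin{definition}
Let $0<\beta<1$. A \emph{barrier of order $\beta$} for a cone $K$ is a psh function $u$ on $\CC^n$ with $u(0)=0$, with $u(tz)=t^\beta u(z)$ for $t>0$, and with $u<0$ on $K\setminus\{0\}$.
\end{definition}

The next two lemmas produce barriers.

\begin{lemma}\label{LEM:average}
Let $0<\gamma<\beta<1$. Let $v$ be psh on $\CC^n$, with $v(0)=0$ and $v(z)\leq C\min\{|z|,|z|^\gamma\}$. If
\[
\int_0^\infty v(s\omega)\,s^{-1-\beta}\dif s<0\quad\forall\,\omega\in\Omega_K,
\]
then $K$ has a barrier of order $\beta$.
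\end{lemma}
\begin{proof}
Put $u(z)=\int_0^\infty v(sz)s^{-1-\beta}\dif s$. The integrand has an integrable upper bound, locally uniformly in $z$. So $u$ is upper semicontinuous by Fatou's lemma, and psh by Fubini's theorem. A substitution shows that it is homogeneous of degree~$\beta$.
\end{proof}

\begin{lemma}\label{LEM:criterion}
Let $0<\gamma<\beta<1$. Let $F_1,\dots,F_k\in\E_\gamma$ vanish at $0$, and put $S=\sum_j|F_j|^2$. Assume that $S$ vanishes identically on no ray of $K$, and that
\begin{equation}\label{EQ:tail}
\lim_{R\to\infty}\ \sup_{\omega\in\Omega_K}\int_R^\infty S(s\omega)\,s^{-1-\beta}\dif s=0,
\end{equation}
as is the case when $S$ is bounded on $K$. Then $K$ has a barrier of order $\beta$.
\end{lemma}
\begin{proof}
After splitting each $F_j$ in two, we may assume that the $F_j$ are real. By analyticity and compactness, $c_0:=\min_{\omega\in\Omega_K}\int_0^1S(s\omega)s^{-1-\beta}\dif s$ is positive. Choose $R\geq1$ so that the supremum in~\eqref{EQ:tail} is less than $c_0$, and $\eta>0$ so that $\eta S\leq1$ on $B_R$. The function $v=\log|1-\eta\sum_jF_j^2|$ is at most $-\eta S$ on $B_R$ and at most $\eta S$ on $\R^n$. So Lemma~\ref{LEM:average} applies to it.
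\end{proof}

\begin{proposition}\label{PROP:barrier}
Let $K$ be a cone and let $0<\beta<1$. If $\rho(K)<\beta$, then $K$ has a barrier of order $\beta$. Conversely, if $K$ has a barrier of order $\beta$, then there is a real $F\in\E_\beta$ with $F(0)=1$ and $|F(x)|\leq Ce^{-c|x|^\beta}$ on a conic neighborhood of $K\setminus\{0\}$ in $\R^n$. In that case $\rho(K)\leq\beta$.
\end{proposition}
\begin{proof}
For the first claim, take $\gamma<\beta$ and $F\in\E_\gamma$ as in Definition~\ref{DEF:rho}, and apply Lemma~\ref{LEM:criterion} to $F-1$.

Now let $u$ be a barrier. By upper semicontinuity and homogeneity, $u\leq C|z|^\beta$ everywhere, and $u\leq-c|z|^\beta$ on a conic neighborhood of $K\setminus\{0\}$ in $\CC^n$. Apply Lemma~\ref{LEM:ohsawa} with $\varphi=u$ and $z_0=0$. The mean value inequality on unit balls gives
\[
|F(z)|\leq C(1+|z|)^{n+1}\exp\Big(\sup_{|w-z|\leq1}u(w)\Big).
\]
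Writing $F=F'+iF''$, the real function $F'$ has the required properties.
\end{proof}

\section{The upper bounds converge above the critical exponent}\label{SEC:upper}
This section contains the proof of Theorem~\ref{THM:upper}. Its main ingredient is an entire function of small order that peaks at a prescribed point of $\X$.

\begin{lemma}\label{LEM:peak}
Let $\X$ be closed and unbounded, and let $\beta>\rho(\X_\infty)$.
\begin{enumerate}
\item[(i)] The algebra $\mathcal A$ of real functions in $\E_\beta$ that tend to $0$ at infinity on $\X$ is dense in $C_0(\X)$.
\item[(ii)] Let $a\in\X$ and $g\in\R[x]$, with $g(a)=0$ and $g\geq|x-a|^2$ on $\X$. There is a real $G\in\E_\beta$ with $G(a)=1$ and $(1+g)|G|\leq1$ on $\X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F$ be given by Proposition~\ref{PROP:barrier} for $K=\X_\infty$ if $\beta<1$, and let $F=\prod_i\frac{\sin z_i}{z_i}$ if $\beta\geq1$. For any $a$, the function $F_a(z):=F(z-a)$ is $O(1/|x|)$ on $\X$, because the direction of $x-a$ approaches $\X_\infty$ as $|x|\to\infty$ in $\X$. So $\mathcal A$ contains $F_a$ and $(z_i-b_i)F_a^2$ for all $a,b\in\X$. These functions separate the points of $\X$ and have no common zero there. The Stone--Weierstrass theorem gives (i).

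For (ii), put $k=2\deg g+1$ and $\Phi(z)=F_a(z)^k\big(1-k\nabla F(0)\cdot(z-a)\big)$. Then $\Phi=1+O(|x-a|^2)$ near $a$, and $(1+g)^2\Phi$ is bounded on $\X$. Hence there is an $L\geq1$ with
\[
(1+g)|\Phi|\leq\min\Big\{1+Lg,\ \frac{L}{1+g}\Big\}\quad\text{on }\X.
\]
By (i), there is an $H\in\mathcal A$ with $\big|H-\frac{2L}{1+2Lg}\big|\leq\frac1{2L}$ on $\X$. Set $G=\Phi\cdot(1-gH)$. Then $G(a)=1$, and on $\X$ we have
\[
(1+g)|G|\leq(1+g)|\Phi|\Big(\frac1{1+2Lg}+\frac g{2L}\Big)\leq1-\frac{Lg}{1+2Lg}+\frac{g}{2(1+g)}\leq1.\qedhere
\]
\end{proof}

We pass to polynomials by truncation. Let $E=\sum_kE_k$ be the expansion of an entire function into homogeneous polynomials, and let $|E|\leq M$ for $|z|\leq2R$. Cauchy's estimate gives $|E_k(z)|\leq M(|z|/2R)^k$. So $p=\sum_{k\leq r}E_k$ satisfies
\begin{equation}\label{EQ:taylor}
|E-p|\leq2^{-r}M\quad\text{for }|z|\leq R,\qquad|p|\leq2M(|z|/R)^r\quad\text{for }|z|\geq R.
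\end{equation}
Taking $R=|z|$, we see that the Taylor polynomials of a function in $\E_\beta$ have a common majorant $C\exp(C|z|^\beta)$.

\begin{proof}[Proof of Theorem~\ref{THM:upper}]
Fix $\beta\in(\rho,\alpha)$.

\step{Convergence.}
Let $a\in\X$, and take $G$ from Lemma~\ref{LEM:peak} with $g=|x-a|^2$. For $\delta>0$, we have $|G|\leq(1+\delta^2)^{-1}$ on $\X\cap\{|x-a|\geq\delta\}$. On the other hand, $G\geq(1+\delta^2/2)^{-1}$ on a neighborhood of $a$, which has positive measure. It follows that $\int fG^{2m}\dif\mu/\int G^{2m}\dif\mu\to f(a)$ as $m\to\infty$. For fixed $m$, dominated convergence lets us approximate both integrals using the Taylor polynomials of $G^m$. Thus $\lim_r\ub{f}{\mu}{r}\leq f(a)$ for all $a\in\X$.

\step{A damped needle.}
Now let $a$ be the given minimizer, and take $G$ from Lemma~\ref{LEM:peak} with $g=f-\fmin+|x-a|^2$. Let $m$ be large, put $h=(N+1)\log(m)/m\leq1$, and let $T_m$ be the Chebyshev polynomial. Define
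\[
E:=G^m\,\frac{(1+g)^m\,T_m(y)}{T_m(1+2h^2)},\qquad y:=\frac{1+2h^2-g}{1+g}.
\]
The numerator is a polynomial. As $|T_m(y)|\leq(1+2|y|)^m$, its modulus on $\CC^n$ is at most $(7+3|g|)^m$. Hence $E$ is real and entire, and
\begin{equation}\label{EQ:Egrowth}
|E(z)|\leq\exp\big(Cm(1+|z|^\beta)\big),
\end{equation}
with $C$ independent of $m$. If $x\in\X$ and $g(x)\geq h^2$, then $|y|\leq1$. Since $T_m(1+2h^2)\geq\frac12(1+2h)^m\geq\frac12e^{mh}$, we get
\begin{equation}\label{EQ:Esmall}
|E|\leq2m^{-N-1}\quad\text{on }\X\cap\{g\geq h^2\}.
\end{equation}
If $0\leq g(x)\leq h^2$, then $y\geq1$ and $0\leq1+2h^2-y\leq4g$. As $T_m'/T_m\leq m^2$ on $[1,\infty)$, this gives $T_m(y)/T_m(1+2h^2)\geq e^{-4m^2g}$. Near $a$ we have $g\leq C|x-a|$ and $G\geq1-C|x-a|$. So for a small constant $c$,
\begin{equation}\label{EQ:Elarge}
E\geq3/4\quad\text{on }\X\cap\{|x-a|\leq c/m^2\}.
\end{equation}

\step{Truncation.}
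Let $r$ be large and put $R=Ar^{1/\alpha}$, where the constant $A$ is so large that
\[
4\cdot2^r(|x|/R)^{2r}\leq2^{-r}e^{\kappa|x|^\alpha/2}\quad\text{for }|x|\geq R.
\]
Put $m=\lfloor c_1r^{1-\beta/\alpha}\rfloor$, where $c_1\leq1$ is so small that~\eqref{EQ:Egrowth} gives $|E|\leq2^{r/2}$ for $|z|\leq2R$. Let $p$ be the Taylor polynomial of $E$ of degree $r$. By~\eqref{EQ:taylor}, we have $|p-E|\leq2^{-r/2}$ on $B_R$, and $p^2\leq2^{-r}e^{\kappa|x|^\alpha/2}$ outside $B_R$. Together with~\eqref{EQ:Esmall} and~\eqref{EQ:Elarge}, this yields
\[
\int p^2\dif\mu\geq cm^{-2N}\quad\text{and}\quad\int_{\{g\geq h^2\}}g\,p^2\dif\mu\leq Cm^{-2N-2}.
\]
As $f-\fmin\leq g$, the density $\sigma=p^2/\int p^2\dif\mu$ shows that
\[
\ub{f}{\mu}{r}-\fmin\leq h^2+Cm^{-2}=O\big(r^{-2(1-\beta/\alpha)}\log^2r\big).
\]
Since $\beta\in(\rho,\alpha)$ was arbitrary, the theorem follows.
\end{proof}

\section{The upper bounds fail to converge below the critical exponent}\label{SEC:lower}
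Suppose that the closed set $\X$ is star-shaped with respect to a ball $B$. Then $\X_\infty+B\subseteq\X$, because $b+t_k(x_k-b)\in\X$ whenever $b\in B$, $x_k\in\X$ and $0\leq t_k\leq1$. Theorem~\ref{THM:lower} thus follows from the next proposition, by taking $\gamma=\alpha$ if $\alpha<\rho$, and letting $\gamma\uparrow\rho$ otherwise.

\begin{proposition}\label{PROP:lower}
Let $K$ be a cone, let $B$ be a ball with center $a$, and let $\X\supseteq K+B$ be closed. Let $\mu=\Gamma_\alpha|_\X$ and $0<\gamma<\rho(K)$. There is a $c>0$ such that
\[
\ub{|x-a|^2}{\mu}{r}\geq c\cdot\min\big\{1,\,r^{-2(1-\gamma/\alpha)}\big\}\quad\forall\,r\geq1.
\]
\end{proposition}
\begin{proof}
After translating and scaling, we may assume that $B=B_4$. The density of $\mu$ is then at most $C$ everywhere, and at least $ce^{-C|x|^\alpha}$ on $K+B_4$. Let $\sigma$ be feasible in~\eqref{EQ:ub}, and put
\[
\epsilon^2=\int|x|^2\sigma\dif\mu,\qquad m=\max\{1,r^{1-\gamma/\alpha}\}.
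\]
Fix $\beta\in(\gamma,\rho(K))$. We show that if $\epsilon m$ is below a constant independent of $r$ and $\sigma$, then $K$ has a barrier of order $\beta$. This contradicts Proposition~\ref{PROP:barrier}. Note that $\epsilon\leq\epsilon m$.

\step{Step 1: a polynomial with a narrow peak.}
By Markov's inequality, $\int_{B_{2\epsilon}}\sigma\dif\mu\geq3/4$, so $I:=\int_{B_{2\epsilon}}\sigma\dif\lambda\geq c$. Consider
\[
P(z):=\frac1I\int_{B_{2\epsilon}}\sigma(z+y)\dif\lambda(y).
\]
This is a real polynomial of degree at most $2r$, nonnegative on $\R^n$. The lower bound on the density of $\mu$ gives $P(x)\leq Ce^{C|x|^\alpha}$ on $K+B_3$, and $P(x)\leq C\epsilon^2/|x|^2$ for $4\epsilon\leq|x|\leq1$. Hence, for a constant $A$,
\begin{equation}\label{EQ:narrow}
P(0)=1,\qquad P(x)\leq1/2\quad\text{for }|x|=A\epsilon.
\end{equation}
We claim that
\begin{equation}\label{EQ:Pgrowth}
\log^+P(b+s\omega)\leq Cm(1+s)^\gamma\quad\forall\,b\in B_3,\ \omega\in\Omega_K,\ s\geq0.
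\end{equation}
The left side is at most $C(1+s)^\alpha$. This suffices if $\gamma\geq\alpha$, or if $s\leq R:=r^{1/\alpha}$. In particular, the left side is at most $Cr$ on $[0,R]$. For $s\geq R$, Chebyshev's bound on the growth of a polynomial outside an interval shows that it is at most $Cr+2r\log(4s/R)\leq Cr(s/R)^\gamma\leq Cms^\gamma$.

\step{Step 2: growth in every imaginary direction.}
Let $y\in\R^n$ be a unit vector and put $Q(\zeta)=P(\zeta y)$. Then $\log|Q|\leq C_0$ on $[-1,1]$, for a constant $C_0\geq0$. Put $\delta=(8Ae^{C_0+2})^{-1}$ and assume $\epsilon\leq\delta$. Suppose that $\log|Q|\leq\delta/\epsilon$ on the unit disc. Then~\eqref{EQ:twoconst} gives $|Q|\leq e^{C_0+2}$ for $|\zeta|<\epsilon/\delta$. By the Schwarz lemma,
\[
|Q(A\epsilon)-Q(0)|\leq2e^{C_0+2}A\delta=1/4,
\]
contrary to~\eqref{EQ:narrow}. As $Q$ is real, there are therefore $\xi\in[-1,1]$ and $\tau\in[0,1]$ with $\epsilon\log|P((\xi+i\tau)y)|\geq\delta$. Now define
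\[
w(z):=\epsilon\cdot\max\big\{\log^+|P(\tau z+b)|:\tau\in[0,1],\ b\in B_3\big\}.
\]
This function is nonnegative, continuous and psh, and it has logarithmic growth. For $x\in B_2$, the choice $b=\xi y-\tau x$ shows that $w(x+iy)\geq\delta$. By~\eqref{EQ:Pgrowth}, we also have $w(s\omega)\leq C\epsilon m(1+s)^\gamma$ for $\omega\in\Omega_K$ and $s\geq0$.

\step{Step 3: a barrier.}
Let $D=\{x+iy:|x|<2,\ |y|<1\}$, and consider the pluriharmonic function
\[
h(z)=\tfrac\delta3\big(1-\Re(z\cdot z)\big)=\tfrac\delta3\big(1-|x|^2+|y|^2\big).
\]
On $\partial D$ we have $h<w$: where $|y|=1$ this follows from Step~2, and where $|x|=2$ we have $h<0$. Hence the function
\[
v:=\max\{w,h\}-\tfrac\delta3\ \text{ on }D,\qquad v:=w-\tfrac\delta3\ \text{ on }\CC^n\setminus D
\]
is psh. If $\epsilon m$ is small, then $w<\delta/3$ on $K\cap B_1$. So $v\leq0$ on $K\cap B_1$, and $v=h-\delta/3=O(|z|^2)$ near $0$. On $K\setminus B_1$ we have $h\leq0$, and so $v=w-\delta/3$. Altogether, for $\omega\in\Omega_K$,
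\[
\int_0^\infty v(s\omega)\,s^{-1-\beta}\dif s\leq\frac{C\epsilon m}{\beta-\gamma}-\frac{\delta}{3\beta}.
\]
This is negative when $\epsilon m$ is small, and then Lemma~\ref{LEM:average} gives the barrier.
\end{proof}

\section{Cones without lines have exponent less than one}\label{SEC:lines}
Put $\psi(t)=t\log|t|$, with $\psi(0)=0$. Theorem~\ref{THM:lines} rests on the following fact.

\begin{lemma}\label{LEM:entropy}
If the cone $K$ contains no line through the origin, there are vectors $\xi_1,\dots,\xi_k\in\R^n$ with $\sum_j\xi_j=0$ and $\sum_j\psi(\xi_j\cdot\omega)>0$ for all $\omega\in\Omega_K$.
\end{lemma}

We deduce the theorem first, and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{THM:lines}]
The function $\prod_i\frac{\sin z_i}{z_i}$ shows that $\rho(K)\leq1$. If the linear form $\ell$ is positive on $K\setminus\{0\}$, then $\sin(\sqrt\ell)/\sqrt\ell$ shows that $\rho(K)\leq1/2$. By the Phragm\'en--Lindel\"of principle~\cite[Lecture~6]{Levin}, an entire function of one variable is constant if it has order below $1/2$ and is bounded on a ray, or if it has order below $1$ and is bounded on a line. Applying this to $\zeta\mapsto F(\zeta\omega)$ gives $\rho(K)\geq1/2$, and $\rho(K)=1$ if $K$ contains a line.

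Now suppose that $K$ contains no line, and take $\xi_1,\dots,\xi_k$ from Lemma~\ref{LEM:entropy}. For $0<\beta<1$, the principal branch satisfies
\[
\Re\zeta^\beta=\frac{\beta\sin\pi\beta}{\pi}\int_0^\infty\log|1+s\zeta|\,s^{-1-\beta}\dif s,
\]
so $\Re\zeta^\beta$ is subharmonic on all of $\CC$. Thus $u(z)=\sum_j\Re(\xi_j\cdot z)^\beta$ is psh and homogeneous of degree $\beta$. For real $t$, $\Re t^\beta$ equals $t^\beta$ if $t\geq0$, and $|t|^\beta\cos\pi\beta$ if $t<0$. With $\beta=1-\epsilon$, both expressions are $t-\epsilon\psi(t)+O(\epsilon^2)$, uniformly for bounded $t$. As $\sum_j\xi_j=0$, we get
\[
u(\omega)=-\epsilon\sum_j\psi(\xi_j\cdot\omega)+O(\epsilon^2)\quad\text{uniformly on }\Omega_K.
\]
For small $\epsilon>0$, $u$ is a barrier, and so $\rho(K)\leq1-\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:entropy}]
The functions $\omega\mapsto\sum_j\psi(\xi_j\cdot\omega)$ with $\sum_j\xi_j=0$ form a linear subspace of $C(\Omega_K)$, because $\psi(ct)=c\psi(t)+\psi(c)t$. Suppose that it contains no strictly positive function. By the Hahn--Banach theorem, it is annihilated by a probability measure $\nu$ on $\Omega_K$. The continuous odd function $\Psi(\xi)=\int\psi(\xi\cdot\omega)\dif\nu(\omega)$ is then additive, and hence linear.

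The compact set $\Omega_K$ is disjoint from $-K$. So there is a Schwartz function $g$ whose Fourier transform $\hat g$ is nonnegative, positive on $\Omega_K$, and zero on $-K$. Let $g_\omega(t)$ be the integral of $g$ over the hyperplane $\{\xi\cdot\omega=t\}$. Then $(\Delta g)_\omega=g_\omega''$, and the Fourier transform of $g_\omega$ is $s\mapsto\hat g(s\omega)$. In the sense of distributions, $\psi''$ is the principal value of $1/t$, whose Fourier transform is a nonzero multiple of $\operatorname{sgn}(s)$. Hence, for a nonzero constant $c_0$,
\begin{align*}
0=\int\Psi\,\Delta g\dif\lambda&=\int_{\Omega_K}\int_\R\psi(t)g_\omega''(t)\dif t\dif\nu(\omega)\\
&=c_0\int_{\Omega_K}\int_\R\operatorname{sgn}(s)\,\hat g(s\omega)\dif s\dif\nu(\omega).
\end{align*}
The last integral is positive by the choice of $g$, which is a contradiction.
\end{proof}

\section{Every exponent between one half and one occurs}\label{SEC:continuum}
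The hard part of Theorem~\ref{THM:continuum} is continuity from the left.

\begin{proposition}\label{PROP:left}
Let $0<\theta\leq\pi/6$ and $1/2<\gamma<1$. If $\rho(Y_{\theta'})<\gamma$ for all $\theta'<\theta$, then $\rho(Y_\theta)\leq\gamma$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{THM:continuum}]
Monotonicity is clear from Definition~\ref{DEF:rho}. By Theorem~\ref{THM:lines}, we have $\rho(Y_{\pi/6})=1$, and $\rho(Y_\theta)<1$ for $\theta<\pi/6$. Continuity from the right follows from Proposition~\ref{PROP:barrier}, since the function constructed there decays on a conic neighborhood. Continuity from the left follows from Proposition~\ref{PROP:left}.

It remains to see that $\rho(Y_0)=1/2$. Let $\omega_1,\omega_2,\omega_3$ be the unit vectors in $Y_0$, and write $\omega^\perp$ for a unit vector orthogonal to $\omega$. The function
\[
F_j(z)=\Big(\frac{\sin\sqrt{\omega_j\cdot z}}{\sqrt{\omega_j\cdot z}}\Big)^4\prod_{i\neq j}(\omega_i^\perp\cdot z)
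\]
lies in $\E_{1/2}$. It is bounded and not identically zero on the $j$-th ray, and it vanishes on the other two. By Lemma~\ref{LEM:criterion}, $Y_0$ has barriers of all orders in $(1/2,1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:left}]
Write $\Omega=\Omega_{Y_\theta}$. For $A,s\geq1$ and $\omega\in\Omega$, define the polydisc
\[
D_A(s,\omega):=\big\{(s+\zeta_1)\omega+\zeta_2\omega^\perp:|\zeta_1|\leq As^{1-\gamma},\ |\zeta_2|\leq As^{1-2\gamma}\big\}\subseteq\CC^2.
\]
Constants in this proof do not depend on $s$ or $\omega$. We will construct functions in $\E_\gamma$ to which Lemma~\ref{LEM:criterion} applies for every $\beta\in(\gamma,1)$. By Proposition~\ref{PROP:barrier}, this suffices.

\step{Step 1: a limit of barriers.}
Take $\theta/2\leq\theta_j<\theta$ with $\theta_j\uparrow\theta$, and barriers $u_j$ of order $\gamma$ for $Y_{\theta_j}$. A psh function on $\CC^2$ that is bounded above is constant, so we may normalize $\max_{|z|=1}u_j=1$. Then $u_j\leq|z|^\gamma$ and $u_j(0)=0$. By the compactness theorem for psh functions, a subsequence converges in $L^1_{\mathrm{loc}}$ to a psh function $u\leq|z|^\gamma$, which is again homogeneous of degree $\gamma$. By Hartogs' lemma, $\max_{|z|=1}u=1$. We claim that
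\begin{equation}\label{EQ:holder}
u\big((1+\zeta_1)\omega+\zeta_2\omega^\perp\big)\leq C\big(|\zeta_1|+|\zeta_2|^{1/2}\big)\quad\forall\,\omega\in\Omega,\ |\zeta_1|,|\zeta_2|<1.
\end{equation}
Consider first $u_j$ and a unit vector $\omega\in Y_{\theta_j}$. For a suitable sign of $\omega^\perp$, the argument in~\eqref{EQ:holder} lies in $Y_{\theta_j}$ whenever $\zeta_1\in[-\frac12,\frac12]$ and $\zeta_2\in[0,\frac12\tan\frac\theta2]$. Apply the second line of~\eqref{EQ:twoconst} in $\zeta_2$ for real $\zeta_1$, and then the first line in $\zeta_1$ for fixed $\zeta_2$. This proves~\eqref{EQ:holder} for $u_j$ and small $\zeta$, with $C$ independent of $j$. For the remaining $\zeta$ it follows from $u_j\leq|z|^\gamma$.

The right side of~\eqref{EQ:holder} is continuous, so the bound passes to $u$ when $\omega$ is in the interior of $Y_\theta$. It extends to all $\omega\in\Omega$, because the coordinates $\zeta_1,\zeta_2$ of a fixed point depend continuously on $\omega$. By homogeneity, we conclude that
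\begin{equation}\label{EQ:ubounded}
u\leq C_A\quad\text{on every }D_A(s,\omega).
\end{equation}

\step{Step 2: many entire functions of polynomial growth.}
Let $V$ be the space of all $F\in\E_\gamma$ such that, for each $A$, we have $|F|\leq C_{F,A}\,s^4$ on every $D_A(s,\omega)$. It is invariant under positive dilations and under rotation by $2\pi/3$. We show that $\dim V=\infty$.

Choose $z_0$ with $u(z_0)=2$. For each integer $k\geq1$, Lemma~\ref{LEM:ohsawa} with $\varphi=k\max\{u-1,0\}$ gives an entire $F_k$ with $F_k(z_0)=e^k$. The mean value inequality on unit balls shows that $F_k\in\E_\gamma$. Each point of $D_A(s,\omega)$ is the center of a polydisc in $D_{A+1}(s,\omega)$ with radii $s^{1-\gamma}$ and $s^{1-2\gamma}$. The mean value inequality there, together with~\eqref{EQ:ubounded}, gives
\[
|F_k|\leq C_{k,A}\,s^3\cdot s^{3\gamma-2}\leq C_{k,A}\,s^4\quad\text{on }D_A(s,\omega).
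\]
So $F_k\in V$. As $\varphi=0$ on the unit ball of $\CC^2$, the $F_k$ are bounded in $L^2$ of that ball. Since $F_k(z_0)\to\infty$, they cannot lie in a space of finite dimension.

\step{Step 3: dividing out common lines.}
Fix a positive integer $q$ with $26/q<4(1-\gamma)$. Let $V'\subseteq V$ consist of the functions that vanish at $0$ to order at least $q+14$. By Step~2, $V'\neq\{0\}$. Let $P$ be a product of linear forms, of maximal degree $d\geq0$, that divides every element of $V'$. The degree is finite, since $P$ divides the lowest homogeneous part of any nonzero element.

The space $V'/P$ is invariant under dilations. A common zero $z\neq0$ of its elements would thus give a complex line of common zeros, contradicting the maximality of $d$. By compactness, there are finitely many $H_j\in V'/P$ with no common zero in the shell $\{1\leq|z|\leq2\}\subseteq\CC^2$. They lie in $\E_\gamma$, by the maximum principle. We claim that
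\begin{equation}\label{EQ:division}
|H_j|\leq Cs^{4-d/3}\quad\text{on every }D_1(s,\omega).
\end{equation}

We may assume that $s$ is large. Normalize the distinct linear factors of $P$ to have norm one. There is a $c\in(0,1/2)$ such that, for each $\omega$, at most one of them satisfies $|\ell(\omega)|<c$, and this one defines a real line. The other factors have modulus at least $cs/2$ on $D_3(s,\omega)$. If there is no exceptional factor, then~\eqref{EQ:division} follows at once. Otherwise, let $\ell$ be the exceptional factor and let $e$ be its multiplicity. A real line has three distinct rotates, which have the same multiplicity in $P$. So $e\leq d/3$.

Put $b=s^{1-2\gamma}\geq1/s$, and let $z\in D_1(s,\omega)$. As $|\ell(\omega^\perp)|\geq1/2$, we have $|\ell(z+\zeta\omega^\perp)|\geq b/2$ either for $\zeta=0$ or on the whole circle $|\zeta|=2b$. All these points lie in $D_3(s,\omega)$. The maximum principle gives $|H_j(z)|\leq Cs^4s^{-(d-e)}b^{-e}\leq Cs^{4-d+2e}$, which proves~\eqref{EQ:division}.

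If $d\geq15$, the functions $z_iH_j$ are bounded on $Y_\theta$, vanish at $0$, and have no common zero on $\Omega$. Then Lemma~\ref{LEM:criterion} applies and we are done.

\step{Step 4: the case $d\leq14$.}
Now every $H_j$ vanishes at $0$ to order at least $q$. The psh function $\varphi=\frac3q\log\sum_j|H_j|^2$ is bounded on the shell, and $e^{-\varphi}\geq c|z|^{-6}$ near $0$. Let $\chi$ be smooth, equal to $1$ for $|z|\leq1$ and to $0$ for $|z|\geq2$. For $i=1,2$, Lemma~\ref{LEM:hormander} gives a function $g_i$ with
\begin{equation}\label{EQ:L2}
\bar\partial g_i=\bar\partial(\chi z_i),\qquad\int|g_i|^2e^{-\varphi}(1+|z|^2)^{-1/q}\dif\lambda<\infty.
\end{equation}
Then $G_i:=\chi z_i-g_i$ is entire, and it lies in $\E_\gamma$ by the mean value inequality. Near $0$, the function $g_i$ is holomorphic and $|g_i|^2|z|^{-6}$ is integrable. This forces $g_i=O(|z|^2)$. So $G_i=z_i+O(|z|^2)$, and $|G_1|^2+|G_2|^2$ vanishes identically on no ray.

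It remains to check~\eqref{EQ:tail}. Let $R$ be large, and put $b_1=R^{1-\gamma}$ and $b_2=(2R)^{1-2\gamma}$. For $s\in[R,2R]$, let $\Delta_s\subseteq D_1(s,\omega)$ be the concentric polydisc with radii $b_1,b_2$. On $\Delta_s$ we have $G_i=-g_i$, and $e^\varphi(1+|z|^2)^{1/q}\leq CR^{26/q}$ by~\eqref{EQ:division}. A given point lies in $\Delta_s$ only for $s$ in an interval of length at most $2b_1$. By the mean value inequality and~\eqref{EQ:L2},
\[
\int_R^{2R}|G_i(s\omega)|^2\dif s\leq\frac{C}{b_1^2b_2^2}\int_R^{2R}\!\!\int_{\Delta_s}|g_i|^2\dif\lambda\dif s\leq\frac{CR^{26/q}}{b_1b_2^2}\leq CR^{5\gamma-3+26/q}.
\]
For $\beta>\gamma$, it follows that
\[
\int_R^{2R}|G_i(s\omega)|^2s^{-1-\beta}\dif s\leq CR^{-4(1-\gamma)+26/q}.
\]
The exponent is negative by the choice of $q$. Summing over dyadic intervals gives~\eqref{EQ:tail} for $G_1,G_2$.
\end{proof}

\section{Discussion}
On an unbounded closed set that is star-shaped with respect to a ball, one invariant of the asymptotic cone gives both the threshold in $\alpha$ for convergence of the bounds~\eqref{EQ:ub} and their worst-case exponent above it. For convex sets it takes the two values known from the line and the half-line. Without convexity it takes all values in between, and it equals $1$ only if the asymptotic cone contains a line.

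\subsection*{Extensions}
The following points are not settled by our arguments.
\begin{itemize}
\item At $\alpha=\rho$, Theorem~\ref{THM:lower} excludes any polynomial rate, but we do not decide whether the bounds converge. For $\X=\R^n$ they do, by Theorem~\ref{THM:known}.
\item Our rates contain a factor $r^{o(1)}$. For the Gaussian on $\R^n$, Theorem~\ref{THM:GKK} shows that it can be removed.
\item The lower bounds use star-shapedness only through the inclusion $\X_\infty+B\subseteq\X$. For sets without this property, including $Y_\theta$ itself, we prove convergence above $\rho(\X_\infty)$ but do not claim a converse.
\item We have no closed formula for $\rho(Y_\theta)$, and we do not know the largest $\theta$ for which it equals $1/2$.
\end{itemize}

\appendix

\section{Proof of \texorpdfstring{Theorem~\ref{THM:moments}}{the determinacy theorem}}
Let $\rho(K)<\beta<\alpha$. Let $\mu$ and $\nu$ be measures on $K$ with the same moments, where $\mu$ is a probability measure with $\int e^{\kappa|x|^\alpha}\dif\mu<\infty$. Then
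\[
\int|x|^{2k}\dif\nu=\int|x|^{2k}\dif\mu\leq(Ck)^{2k/\alpha}\quad\forall\,k\geq1.
\]
By Markov's inequality with $k$ proportional to $t^\alpha$, we get $\nu(\{|x|\geq t\})\leq Ce^{-ct^\alpha}$. So both measures integrate $\exp(C|x|^\beta)$ for every $C$. By the remark after~\eqref{EQ:taylor} and dominated convergence, they agree on $\E_\beta$. By Lemma~\ref{LEM:peak}(i) with $\X=K$, they agree on $C_0(K)$. Hence $\mu=\nu$.

Next let $0<\alpha<\beta<\rho(K)$, and suppose that no pair of measures as in the theorem exists. Then the functions $q(x)e^{-|x|^\alpha}$ with $q\in\R[x]$ are dense in $C_0(K)$. Indeed, if a nonzero finite signed measure $\tau$ annihilated them, then the positive and negative parts of $e^{-|x|^\alpha}\tau$, once normalized, would form such a pair. So for each $L\geq1$ there is a polynomial $q$ with
\[
\Big|q(x)-\frac{L}{1+L|x|^2}\Big|\leq\frac{e^{|x|^\alpha}}{L}\quad\forall\,x\in K.
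\]
The polynomial $p(z)=1-(z\cdot z)q(z)$ satisfies $p(0)=1$ and
\[
\log|p(s\omega)|\leq\log\Big(\frac1{1+Ls^2}+\frac{s^2e^{s^\alpha}}{L}\Big)\quad\forall\,\omega\in\Omega_K,\ s>0.
\]
The right side is integrable against $s^{-1-\beta}\dif s$, and it decreases to $-\infty$ as $L\to\infty$. By monotone convergence, its integral is negative for large $L$. Lemma~\ref{LEM:average} with $v=\log|p|$ then gives a barrier of order $\beta<\rho(K)$, contradicting Proposition~\ref{PROP:barrier}. \qed

\section{The push-forward bounds fail for every nonconstant objective}\label{SEC:pf}
We prove the claim made after Theorem~\ref{THM:moments}. Convergence of the standard bounds is Theorem~\ref{THM:upper}. The other half uses Krein's classical logarithmic integral argument.

\begin{proposition}
Let $0<\theta\leq\pi/6$, $0<\alpha<1$ and $\mu=\Gamma_\alpha|_{\X_\theta}$. If $f$ is nonconstant and attains its minimum on $\X_\theta$, then $\lim_{r\to\infty}\ubpf{f}{\mu}{r}>\fmin$.
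\end{proposition}
\begin{proof}
Assume that $\fmin=0$. No nonzero linear form is bounded below on $Y_\theta$, so $d:=\deg f\geq2$. The top form of $f$ is nonnegative on $Y_\theta$, and hence positive on some nondegenerate closed arc of unit vectors $\omega\in Y_\theta$. On this arc, $f(s\omega)$ is comparable to $s^d$ for large $s$, and its derivative in $s$ is comparable to $s^{d-1}$. Polar coordinates now show that the push-forward $\nu$ of $\mu$ by $f$ has density at least $c\exp(-Ct^{\alpha/2})$ on $[t_0,\infty)$, for some $t_0\geq2$.

Let $S$ be a univariate sum of squares with $\int S\dif\nu=1$, and put $Q(y)=S(t_0+y^2)$. Then $\int_\R QW\dif y\leq C$, where $W(y)=|y|e^{-C|y|^\alpha}$. Note that $\log^+Q\leq QW+\log^+(1/W)$. For $t\in[0,1]$, the Poisson inequality in the upper half-plane gives
\[
\log S(t)=\log Q\big(i\sqrt{t_0-t}\big)\leq C\int_\R\frac{QW+\log^+(1/W)}{1+y^2}\dif y\leq C,
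\]
since $\alpha<1$. The constant does not depend on $S$. As $\nu(\{0\})=0$, there is a $\delta>0$ such that $\int_{[0,\delta]}S\dif\nu\leq1/2$ for all such $S$. Hence $\int tS(t)\dif\nu(t)\geq\delta/2$, and so $\ubpf{f}{\mu}{r}\geq\delta/2$ for every $r$.
\end{proof}

\end{document}
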